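# A Universal Lower Bound on the Local Distinguishability of Eigenstates in $d\ge3$ Conformal Field Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how similar two orthogonal states of a conformal field theory on a sphere can look in a small region. We work with unitary theories in $d\ge3$ spacetime dimensions, in the operator-algebraic formulation and in the bosonic vacuum sector. We prove that any two orthogonal eigenstates of energy at most $E$ have trace distance at least $(\theta/4)^{CE}$ on every ball of angular radius $\theta$. The constant $C$ depends only on $d$, and examples show that the exponent must grow like $E\log(1/\theta)$. For arbitrary orthogonal pure states with energy support in $[0,E]$, the bound holds with $E\log^2(3+E)$ in place of $E$. In a holographic theory obeying these axioms, every pair of orthogonal black hole eigenstates with $E=O(1/G_N)$ therefore has relative entropy at least $e^{-O(1/G_N)}$ in any fixed boundary ball. The main tool is a Reeh–Schlieder theorem with polynomial cost.

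---

***Introduction.*** Can an observer confined to a small part of the boundary tell two black hole microstates apart? Kudler-Flam [1] computed the relative entropy of random states and matched it to a gravitational replica calculation for fixed-area states. The answer was nonzero for arbitrarily small subregions, and of size $e^{-O(1/G_N)}$. This refined the leading-order indistinguishability found in [2], and was extended to other states and measures in [3].

These calculations describe typical states through the semiclassical path integral. They leave open whether a given pair of exact eigenstates could be much closer. Quantum mechanics alone does not forbid it, since the codewords of an error-correcting code have identical small marginals.

In field theory, the analyticity behind the Reeh–Schlieder theorem [4] excludes exact agreement and forces bulk reconstruction to be approximate [5], but it supplies no rate. Hayden and Penington [6] obtained nonperturbative lower bounds on reconstruction errors from competing extremal surfaces. In two dimensions, short-interval expansions [7, 8] separate primaries of different weights. For equal weights they reduce the question to differences of OPE coefficients, which they do not control. Sárosi and Ugajin [7] asked for a universal bound on the relative entropy of two microstates.

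We prove such a lower bound from locality, conformal symmetry and positivity of the energy. Throughout, $d\ge3$ and the theory obeys the axioms of the next section.

- ⋆ Any two orthogonal eigenstates of energy at most $E$ are at trace distance at least $(\theta/4)^{CE}$ on a ball of radius $\theta$. The constant does not depend on the central charge, the couplings or the degeneracies. For general pure states below an energy cutoff we lose a squared logarithm in the exponent.
- ⋆ A unit vector of energy at most $E$ can be created from the vacuum, up to error $\eta$, by an operator of norm $(Ce^E/\eta)^\kappa$ in any fixed ball. The quantitative Reeh–Schlieder results known to us treat coherent states of free fields [9] or bound the cost from below [10].
- ⋆ For holographic theories, the order $e^{-O(1/G_N)}$ found in [1] is a floor for every pair of orthogonal eigenstates with $E=O(1/G_N)$. It also limits the accuracy of bulk reconstruction and of subsystem eigenstate thermalization.

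***Conformal Field Theory.*** We use the framework of [11] on $\mathbb R\times S^{d-1}$, with a sphere of unit radius. Causal diamonds carry von Neumann algebras on a separable Hilbert space $\mathcal H$. The algebras are isotonous and additive, and commute at spacelike separation. They are covariant under a continuous unitary representation $U$ of the universal cover $G$ of the connected conformal group. The Hamiltonian $H$ is positive. The vacuum $\Omega$ is the unique invariant vector, and is cyclic for the algebra of all local observables. In a theory with fermions, this describes the bosonic sector.

A *cap* $A$ is a round ball of angular radius $0<\theta<\pi$ at time zero. Its complementary cap is $A'$, and $M_A$ is the algebra of its diamond. Let $\mathcal H_E$ be the spectral subspace $H\le E$. We write $\alpha_g=\mathrm{Ad}\,U(g)$, $\omega_\psi=\langle\psi,\cdot\,\psi\rangle$ and $\omega=\omega_\Omega$. Taking suprema over $a\in M_A$ with $\|a\|\le1$, define
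$$T_A(\psi,\phi)=\sup_a|\omega_\psi(a)-\omega_\phi(a)|,\qquad \|\zeta\|_A=\sup_a|\langle a\Omega,\zeta\rangle|. \tag{1}$$
Thus $T_A$ is the trace distance, normalized as in [1].

Let $N_s$ be the cap about the north pole with $\tan(\theta/2)=e^{-s}$, so that $N=N_0$ is a hemisphere. Let $\alpha_s$ be the dilation taking $M_N$ onto $M_{N_s}$. Let $\Delta$ and $J$ be the vacuum modular operator and conjugation of $M_N$. We use four known facts.

1. The vacuum is cyclic and separating for each $M_A$. Moreover $M_A'=M_{A'}$, and $\Delta^{it}$ represents a one-parameter subgroup of $G$ [11, Theorem 2.3].
2. The unitarity bounds give $H\ge(d-2)/2\ge\frac12$ on $\Omega^\perp$ [12].
3. The identity [13, Theorem 2.3] applies to the $\mathfrak{sl}(2,\mathbb R)$ spanned by $H$, $\log\Delta$ and the dilation generator. It gives
$$\Delta^{1/4}\alpha_s(a)\Omega=e^{-sH}\Delta^{1/4}a\Omega\qquad(a\in M_N,\ s\ge0). \tag{2}$$
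4. The natural cone $\mathcal P$ is self-dual and contains $aJaJ\Omega$ and $\Delta^{1/4}a^*a\Omega$ for $a\in M_N$. Every vector is $\psi=u^*\xi$, where $u\in M_N$ is a partial isometry and $\xi=u\psi\in\mathcal P$. For $\xi,\eta\in\mathcal P$ one has $\|\xi-\eta\|^2\le T_{N'}(\xi,\eta)$ [14].

The last fact holds for the cone of any cap. The unit ball of $M_A$ is the closed convex hull of its unitaries, so for unit vectors it implies
$$\inf_{u\in M_A\ \mathrm{unitary}}\|u\psi-\phi\|^2\le T_{A'}(\psi,\phi). \tag{3}$$

Below, $C,c,\kappa>0$ and $0<\gamma<1$ are constants that may change from line to line. They depend only on $d$ and on the fixed caps involved, and never on the theory or the states.

***The Cost of Local Operations.*** The Reeh–Schlieder theorem says that $\|\zeta\|_A=0$ forces $\zeta=0$. We need a stable version.

**Theorem 1.** *For every cap $A$ and every $\zeta\in\mathcal H$,*
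$$\|e^{-H}\zeta\|\le C\,\|\zeta\|_A^{\gamma}\,\|\zeta\|^{1-\gamma}. \tag{4}$$
*Consequently, for each unit vector $\psi\in\mathcal H_E$ and $0<\eta\le1$ there is $a\in M_A$ with $\|a\Omega-\psi\|\le\eta$ and $\|a\|\le(Ce^E/\eta)^\kappa$.*

We also need to know that a local event which is not too rare in the vacuum cannot be too rare in an excited state. Let $B$ be the cap of radius $\pi/4$ about the south pole.

**Theorem 2.** *Let $x\in M_B$ be nonzero with $0\le x\le1$, and let $\psi\in\mathcal H_E$ be a unit vector. Put $\Lambda=2+E-\log\omega(x)$. Then $\|x\psi\|\ge e^{-C\Lambda\log^2\Lambda}$. If $\psi$ is an eigenvector of $H$, then $\|x\psi\|\ge e^{-C\Lambda}$.*

Both theorems are proved in the supplemental material.

***Distinguishing Two States.*** We now come to the central statement.

**Theorem 3.** *For each $d\ge3$ there is a constant $C_d$ with the following property. In any theory as above, let $\psi,\phi\in\mathcal H_E$ be orthonormal, and let $A$ be a cap of radius $\theta$. Then*
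$$T_A(\psi,\phi)\ \ge\ (\theta/4)^{C_d\hat E}, \tag{5}$$
*where $\hat E=E$ if at least one of $\psi,\phi$ is an eigenvector of $H$, and $\hat E=E\log^2(3+E)$ otherwise.*

The idea is that if the states nearly agreed, unitaries in two disjoint caps would each take $\psi$ to $\phi$. They would then act almost identically on the vacuum. Clustering would make them almost scalars, and a scalar cannot take $\psi$ to an orthogonal vector.

*Proof.* Since $\dim\mathcal H_E\ge2$, we have $E\ge\frac12$. If one of the vectors is an eigenvector, let it be $\psi$.

First we record the clustering estimate. Let $a\in M_N$ and $b\in M_{N'}$ be normal operators with zero vacuum expectation. Then
$$\|\Delta^{1/4}a\Omega\|^2\le\|a\Omega\|\,\|a^*\Omega\|=\|a\Omega\|^2,$$
and likewise $\|\Delta^{-1/4}b\Omega\|\le\|b\Omega\|$. By (2) with $s=2$ and the gap,
$$|\langle b\Omega,\alpha_2(a)\Omega\rangle|=|\langle\Delta^{-1/4}b\Omega,e^{-2H}\Delta^{1/4}a\Omega\rangle|\le\tfrac12\|a\Omega\|\,\|b\Omega\|. \tag{6}$$
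The union $N_2\cup N'$ misses an open set. A conformal map of the sphere therefore takes these two caps to caps $A_1,A_2\subset B$. By covariance, (6) holds between $M_{A_1}$ and $M_{A_2}$.

Suppose $\max_iT_{A_i'}(\psi,\phi)<\tau\le1$. By (3) there are unitaries $u_i\in M_{A_i}$ with $\|u_i\psi-\phi\|^2\le\tau$. Put $y_i=(u_i-\omega(u_i))/2$. Orthogonality gives $|\langle\phi,y_1\psi\rangle|\ge\frac14$. Since $y_1$ commutes with $M_{A_1'}$, we have $\|y_1^*\phi\|_{A_1'}\le\|y_1\Omega\|$. Hence (4) gives
$$\tfrac14\le e^E\|e^{-H}y_1^*\phi\|\le Ce^E\|y_1\Omega\|^\gamma .$$
Together with (6), this yields
$$\tfrac14\|(u_1-u_2)\Omega\|^2\ge\|(y_1-y_2)\Omega\|^2\ge\tfrac12\|y_1\Omega\|^2\ge e^{-CE}.$$
The operator $x=(u_1-u_2)^*(u_1-u_2)/4\in M_B$ thus satisfies $\omega(x)\ge e^{-CE}$ and $\|x\psi\|\le\sqrt\tau$. Theorem 2 forces $\tau\ge e^{-C\hat E}$.

So the states differ by at least $e^{-C\hat E}$ on $A_1'$ or on $A_2'$. The analytic continuation estimate (S3) transfers this to any fixed cap:
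$$T_A(\psi,\phi)\ge e^{-C_A\hat E}. \tag{7}$$
Section V of the supplemental material shows, by log-convexity, that one may take $C_A=C_d\log(4/\theta)$. ∎

The form of (5) cannot be improved as a statement about all theories. Let $\chi$ be an excited eigenvector of the free scalar, with energy $h$. In $2m$ copies of that theory, the vectors
$$\psi_\pm=\tfrac1{\sqrt2}\left(\chi^{\otimes m}\otimes\Omega^{\otimes m}\pm\Omega^{\otimes m}\otimes\chi^{\otimes m}\right)$$
are orthonormal eigenvectors with $E=mh$. Only the cross terms distinguish them, so by (S12)
$$T_A(\psi_+,\psi_-)\le2\|\chi\|_A^{2m}\le2(C_h\theta)^{E/h}.$$

***Black Hole Microstates.*** Consider holographic theories obeying our axioms. Following [1], a microstate is an energy eigenstate. A black hole of fixed size in AdS units has $E=O(1/G_N)$. Because $C_d$ is independent of the theory, it is independent of $G_N$. Pinsker's inequality $D\ge T^2/2$ [15] then gives
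$$D(\psi_A\|\phi_A)\ \ge\ \tfrac12(\theta/4)^{2C_dE}=\tfrac12(\theta/4)^{O(1/G_N)} \tag{8}$$
for every orthogonal pair of microstates. This includes exactly degenerate states with the same conserved charges. The derivation uses no ensemble, replica trick or assumption of chaos.

There is a corresponding limit on error correction. Suppose $X\in M_{A'}$ is a contraction with $\|X\psi-\phi\|\le\epsilon$. On $M_A$, the functional $\omega_\psi-\omega_{X\psi}$ is positive, with norm $1-\|X\psi\|^2\le2\epsilon$. Also $\|\omega_{X\psi}-\omega_\phi\|\le2\epsilon$. Therefore
$$\epsilon\ge\tfrac14(\theta/4)^{C_dE}. \tag{9}$$
Once any cap is erased, no contraction on the remaining boundary converts one microstate into an orthogonal one more accurately than this.

***Subsystem Eigenstate Thermalization.*** Subsystem ETH [16] asserts that the reduced states of eigenstates are exponentially close to a common state. Theorem 3 shows that the error cannot be smaller than exponential in $E$. In any orthonormal family of eigenstates in $\mathcal H_E$, at most one member lies at distance less than $\frac12(\theta/4)^{C_dE}$ from a given state on $M_A$.

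Our estimates also give an upper bound for typical states, a continuum form of canonical typicality [17].

**Theorem 4.** *Let $\psi$ be Haar random in a subspace $V\subset\mathcal H_E$ of finite dimension $e^S$, and let $\omega_V$ be the maximally mixed state on $V$. Let $A$ have radius $\theta\le\theta_0$, and put $s=\log\cot(\theta/2)$. Then*
$$\mathbb E\,\big\|(\omega_\psi-\omega_V)|_{M_A}\big\|^2\le C\,\mathrm{Tr}(e^{-sH})\,e^{-S+CE\theta^c}. \tag{10}$$
*Here $\theta_0$, $c$ and $C$ depend only on $d$.*

Assume the usual holographic thermodynamics: $S$ and $E$ are of order $1/G_N$, and $\log\mathrm{Tr}\,e^{-sH}=o(1/G_N)$ at low temperature. Then (10) is at most $e^{-S/2}$ for a sufficiently small fixed cap and small $G_N$.

To compare with (5), note that $\omega_\psi-\omega_\phi$ equals $(1-|\langle\psi,\phi\rangle|^2)^{1/2}$ times the corresponding difference for an orthonormal pair in the same span. If $V$ is a degenerate energy level, a typical pair therefore has $-\log T_A=\Theta(1/G_N)$. For a microcanonical band, the upper and lower exponents agree up to a factor $O(\log^2(1/G_N))$.

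***Discussion.*** Several questions remain open. (i) We have not removed the squared logarithm for general superpositions. It enters only through Theorem 2. (ii) We make no claim in $d=2$. The assumption $d\ge3$ supplies the gap and makes the radial integral in Lemma A converge. (iii) Purity cannot simply be dropped. Section V exhibits mixed states of fixed energy, orthogonal to the vacuum, whose distance from it on a small fixed cap tends to zero with the number of species. A bound for mixed states must involve further data, such as their rank. (iv) We show that a distinguishing measurement exists, but say nothing about its computational complexity.

## References

[1] J. Kudler-Flam, Phys. Rev. Lett. **126**, 171603 (2021), arXiv:2102.05053.

[2] N. Bao and H. Ooguri, arXiv:1705.07943.

[3] J. Kudler-Flam, V. Narovlansky and S. Ryu, arXiv:2108.00011.

[4] H. Reeh and S. Schlieder, Nuovo Cimento **22**, 1051 (1961).

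[5] W. R. Kelly, arXiv:1610.00669.

[6] P. Hayden and G. Penington, arXiv:1807.06041.

[7] G. Sárosi and T. Ugajin, arXiv:1603.03057.

[8] J. Zhang, arXiv:2504.08402.

[9] R. Falcone and C. Conti, arXiv:2509.09021.

[10] J. Blanco-Romero and F. Almenares Mendoza, arXiv:2605.18640.

[11] R. Brunetti, D. Guido and R. Longo, Commun. Math. Phys. **156**, 201 (1993), arXiv:funct-an/9302008.

[12] G. Mack, Commun. Math. Phys. **55**, 1 (1977); S. Minwalla, arXiv:hep-th/9712074.

[13] D. Buchholz, C. D'Antoni and R. Longo, Commun. Math. Phys. **270**, 267 (2007). Numbering follows arXiv:math-ph/0603083, where the formula is attributed to Schroer and Wiesbrock.

[14] H. Araki, Pacific J. Math. **50**, 309 (1974); U. Haagerup, Math. Scand. **37**, 271 (1975).

[15] M. Ohya and D. Petz, *Quantum Entropy and Its Use* (Springer, 1993).

[16] A. Dymarsky, N. Lashkari and H. Liu, arXiv:1611.08764.

[17] S. Popescu, A. J. Short and A. Winter, Nature Phys. **2**, 754 (2006).

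[18] H. Casini, Class. Quantum Grav. **25**, 205021 (2008); R. Longo, "A Bekenstein-type bound in QFT" (2024).

[19] D. Buchholz, Commun. Math. Phys. **129**, 631 (1990).

[20] E. Nelson, J. Funct. Anal. **12**, 211 (1973); C. Borell, Math. Z. **180**, 225 (1982).

[21] H.-J. Borchers, Nuovo Cimento **19**, 787 (1961); A. Laddha, S. Prabhu, S. Raju and P. Shrivastava, arXiv:2002.02448.

[22] G. A. Raggio, Lett. Math. Phys. **6**, 233 (1982).

---

# Supplemental Material

## I. Moving the cap

Fix a right-invariant Riemannian metric on $G$. Write $|g|$ for the distance to the identity and $|X|$ for the norm on the Lie algebra. Scale the metric so that the ball $|g|\le1$ lies in an exponential chart and moves the diamond of $N_2$ only within that of $N_1$. We identify Lie algebra elements with their self-adjoint generators.

The convex cone generated by the conjugates of $H$ spans the simple Lie algebra, so it has an interior point. Averaging that point over $SO(2)\times SO(d)$ gives an interior point proportional to $H$. Hence $H$ is interior, and
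$$H+cX\ge0\qquad(|X|\le1). \tag{S1}$$
Every $X$ is a sum of three terms that shift $H$ by $-1$, $0$ and $1$. By (S1), each term is bounded as a form by $C|X|(H+1)$. Since it shifts $H$ by a fixed amount, it is also bounded relative to $H+1$ as an operator. Iterating gives
$$\|X^k\zeta\|\le(C|X|)^k\|(H+1)\cdots(H+k)\zeta\|.$$
We have $(h+1)\cdots(h+k)\le k!\,2^{h+k+1}$ for $h\ge0$. Summing the exponential series, we conclude that
$$\|X\zeta\|\le C|X|\,\|(H+1)\zeta\|,\qquad \|e^{zX}e^{-H}\|\le C\quad(z\in\mathbb C,\ |z||X|\le c). \tag{S2}$$

We use the two-constants theorem repeatedly. If $f$ is analytic and bounded by $K$ in a domain, and $|f|\le\epsilon\le K$ on a boundary set of harmonic measure $\gamma$ as seen from $z$, then $|f(z)|\le\epsilon^\gamma K^{1-\gamma}$.

Let $A$ and $\tilde A$ be caps. Choose a dilation flow $e^{itX}$ of the sphere with attracting point in $A$ and repelling point outside the closure of $\tilde A$. It carries $\tilde A$ into $A$ for all $t\ge t_0$, where $t_0>0$. Take unit vectors $\psi,\phi\in\mathcal H_E$ and a contraction $a\in M_{\tilde A}$. By (S2), the function
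$$f(t)=(\omega_\psi-\omega_\phi)(e^{itX}ae^{-itX})$$
extends analytically to a fixed strip around the real axis, where it is bounded by $Ce^{2E}$. On $[t_0,\infty)$ it is bounded by $T_A(\psi,\phi)$. Apply the two-constants theorem at $t=0$, in the strip slit along this half-line. Doing the same for $\langle a\Omega,e^{-itX}\zeta\rangle$ with $\zeta\in\mathrm{Dom}\,e^H$, we obtain
$$T_{\tilde A}(\psi,\phi)\le Ce^{2E}\,T_A(\psi,\phi)^\gamma,\qquad \|\zeta\|_{\tilde A}\le C\|\zeta\|_A^\gamma\|e^H\zeta\|^{1-\gamma}. \tag{S3}$$

## II. Overlap with the vacuum

This section proves an auxiliary estimate of Bekenstein type (compare [18]). The method combines a double-commutator sum rule with a sum over commuting translates, in the spirit of [19]. Write $\delta_XW=\frac{d}{dt}e^{itX}We^{-itX}|_{t=0}$.

**Lemma A.** *Let $W=W^*\in M_{N_1}$. Suppose that $g\mapsto\alpha_g(W)$ is $C^1$ in norm and that $\|[W,\delta_XW]\|\le L|X|$ for all $X$. Then every unit vector $\zeta\in\mathrm{Dom}\,H$ satisfies*
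$$|\omega_\zeta(W)-\omega(W)|\le CK,\qquad K=\sqrt{L\langle\zeta,H\zeta\rangle}.$$

*Proof.* Let $Q\ge0$ be a generator, and let $Y=Y^*$ be bounded and norm differentiable along its flow. Then $e^{i\lambda Y}$ preserves $\mathrm{Dom}\,Q$, and
$$e^{-i\lambda Y}Qe^{i\lambda Y}=Q+\int_0^\lambda e^{-i\mu Y}(\delta_QY)e^{i\mu Y}\,d\mu .$$
Positivity gives $\langle\zeta,Q\zeta\rangle+\lambda\,\omega_\zeta(\delta_QY)+\frac12\lambda^2\|[Y,\delta_QY]\|\ge0$ for all real $\lambda$. Therefore
$$\omega_\zeta(\delta_QY)^2\le2\langle\zeta,Q\zeta\rangle\,\|[Y,\delta_QY]\|. \tag{S4}$$

Use stereographic coordinates in which $N$ is the unit ball of $\mathbb R^n$, where $n=d-1$. For $|p|\le1$ and $0<r\le1$, let $W_{p,r}$ be the image of $W$ under $z\mapsto p+rz$. Both $W_{p,r}$ and $\delta_XW_{p,r}$ are localized in the ball of radius $r$ about $p$. The adjoint action of the inverse map has norm at most $C/r$, so
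$$\|[W_{p,r},\delta_XW_{p,r}]\|\le CL|X|/r .$$

Let $p_j$ be the points of a translate of $3r\mathbb Z^n$ in the unit ball. There are at most $Cr^{-n}$ of them. Apply (S4) to $Y=\sum_j\pm W_{p_j,r}$ with suitable signs. Locality removes all cross terms from the commutator. Taking $Q=H\pm cX$ and subtracting, we find for $|X|\le1$ that
$$\sum_j|\omega_\zeta(\delta_XW_{p_j,r})|\le CKr^{-(n+1)/2}.$$

Put $F(p,r)=\omega_\zeta(W_{p,r})$. Translations act on $F$ as $\nabla_p$, and the dilation acts as $p\cdot\nabla_p+r\partial_r$. Integrating the last bound over the translates of the lattice gives
$$\int_{|p|\le1}|r\partial_rF(p,r)|\,dp\le CKr^{(n-1)/2}.$$
Since $n\ge2$, this is integrable against $dr/r$ on $(0,1]$.

By (2) and the gap, $\alpha_s(W)\Omega\to\omega(W)\Omega$ weakly as $s\to\infty$. The operators $\alpha_s(W)$ are uniformly bounded and commute with $M_{N'}$, for which $\Omega$ is cyclic. They therefore converge weakly to $\omega(W)1$, and $F(p,r)\to\omega(W)$ as $r\to0$. Hence
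$$\int_{|p|\le1}|F(p,1)-\omega(W)|\,dp\le CK .$$
Finally, (S4) for a single $W_{p,1}$ gives $|\nabla_pF(p,1)|\le CK$. Thus $|F(0,1)-\omega(W)|\le CK$. ∎

**Lemma B.** *Every unit vector $\zeta\in\mathrm{Dom}\,H$ satisfies $\|\zeta\|_{N_2'}\ge e^{-C(1+\|H\zeta\|)}$.*

*Proof.* Suppose $\|\zeta\|_{N_2'}\le e^{-L}$, where $L=C_0(1+\|H\zeta\|)$ and $C_0$ is large. By (3), $T_{N_2}(\zeta,\Omega)\ge2-2e^{-L}$. So some projection $\Pi\in M_{N_2}$ has $\omega(\Pi)\le e^{-L}$ and $\omega_\zeta(\Pi)\ge1-e^{-L}$. Smear it with respect to Haar measure:
$$y=\int_Gf(g)\,\alpha_g(\Pi)\,dg,\qquad f(g)=z_L^{-1}\big(e^{-L|g|}-e^{-L}\big)_+ ,$$
where $z_L$ normalizes $f$ to a probability density. For large $L$ we have $z_L\ge cL^{-\dim G}$ and $\int|g|f\,dg\le C/L$. Thus $0\le y\le1$ and $\omega(y)\le e^{-L}$. By (S2), for large $C_0$,
$$\omega_\zeta(y)\ge1-e^{-L}-C\|(H+1)\zeta\|/L\ge\tfrac12 .$$

The function $f$ is Lipschitz with compact support, so $\alpha_g(y)$ is $C^1$ in norm. For $|X|\le1$, the derivative of $f$ along left translation by $X$ is bounded by $L(f+z_L^{-1}e^{-L})$ and vanishes outside the unit ball. Put $x=y+e^{-L/2}$. Since $\alpha_g(\Pi)\ge0$, for large $L$ we get
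$$-Lx\le\delta_Xx\le Lx .$$

Set $W=\log x$ and $R=x^{-1/2}(\delta_Xx)x^{-1/2}$, so that $\|R\|\le L$. The derivative of the logarithm is
$$\delta_XW=\int_{\mathbb R}k(t)\,x^{it}Rx^{-it}\,dt,\qquad k(t)=\frac{\pi}{2\cosh^2\pi t},$$
because $\int k(t)e^{i\nu t}dt=\nu/(2\sinh(\nu/2))$. Commuting the operator $x^{it}Rx^{-it}$ with $W$ amounts to differentiating it in $t$. Integration by parts gives $\|[W,\delta_XW]\|\le\|k'\|_1L=\pi L$.

Jensen's inequality gives $\omega(W)\le-L/2+\log2$. Concavity of the logarithm gives $W\ge-\frac L2(1-y)$, so $\omega_\zeta(W)\ge-L/4$. Lemma A now implies
$$L/4-\log2\le C\sqrt{L\|H\zeta\|},$$
which is false for large $C_0$. ∎

## III. Proof of Theorem 1 and a smoothing estimate

For a unit vector $\chi\in\mathrm{Dom}\,e^H$, put $m=\log\|e^H\chi\|$. The inequality $H\le m+e^{H-m}$ gives $\|H\chi\|\le m+1$. Lemma B and (S3) then give $\|\chi\|_A\ge e^{-C(1+m)}$ for any fixed cap $A$. In homogeneous form,
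$$\|\chi\|\le C\|\chi\|_A^\gamma\,\|e^H\chi\|^{1-\gamma}. \tag{S5}$$

Let $A_-$ be a smaller cap concentric with $A$, and let $a\in M_{A_-}$ be a contraction. The function $\langle a\Omega,e^{-sH}\zeta\rangle$ is analytic and bounded by $\|\zeta\|$ for $\mathrm{Re}\,s>0$. On a segment of the imaginary axis it is bounded by $\|\zeta\|_A$, because short time translates of $a$ lie in $M_A$. Hence
$$\|e^{-H}\zeta\|_{A_-}\le\|\zeta\|_A^\gamma\|\zeta\|^{1-\gamma}.$$
Applying (S5) to $A_-$ and $\chi=e^{-H}\zeta$ proves (4).

For a unit vector $\psi\in\mathcal H_E$, put $K=(Ce^E/\eta)^{1/\gamma}$. Then (4) implies
$$|\langle\psi,\zeta\rangle|\le Ce^E\|\zeta\|_A^\gamma\|\zeta\|^{1-\gamma}\le\eta\|\zeta\|+K\|\zeta\|_A\qquad\text{for all }\zeta .$$
The right side is the support function of the weakly compact convex set
$$\{a\Omega+v:\ a\in M_A,\ \|a\|\le K,\ \|v\|\le\eta\}.$$
By Hahn–Banach separation, $\psi$ belongs to this set. This proves Theorem 1. ∎

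Next we show that $e^{-sH}$ has a property analogous to hypercontractivity [20]. Define
$$\|\zeta\|_*=\sup\{|\langle\Delta^{1/4}a\Omega,\zeta\rangle|:\ a\in M_N,\ \|a\|\le1\}\le\|\zeta\|.$$
By (2), $\|e^{-sH}\zeta\|_*\le\|\zeta\|_*$.

Take a contraction $a\in M_N$ and $\chi\in\mathrm{Dom}\,e^H$. The spectral integral $\langle a\Omega,\Delta^z\chi\rangle$ is bounded and analytic for $-c<\mathrm{Re}\,z<\frac14$. On the left edge it is at most $C\|e^H\chi\|$, by (S2). On the right edge it is at most $\|\chi\|_*$, because modular flow preserves $M_N$. The three-lines theorem gives
$$\|\chi\|_N\le C\|\chi\|_*^\gamma\|e^H\chi\|^{1-\gamma}.$$
Inserting this in (S5) with $\chi=e^{-H}\zeta$, we obtain
$$\|e^{-H}\zeta\|\le C\|\zeta\|_*^\gamma\|\zeta\|^{1-\gamma}. \tag{S6}$$

We may take $\gamma\le\frac12$, and we define $\beta$ by $e^{-\beta}=1-\gamma$. For $\zeta\ne0$, the ratios $\rho_k=\|e^{-kH}\zeta\|/\|\zeta\|_*$ obey $\rho_{k+1}\le C\rho_k^{1-\gamma}$. Iterating up to $k=\lfloor s\rfloor$ gives
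$$\|e^{-sH}\zeta\|\le C\|\zeta\|_*\left(\frac{\|\zeta\|}{\|\zeta\|_*}\right)^{2e^{-\beta s}}\qquad(s\ge0). \tag{S7}$$

## IV. Proof of Theorem 2

We continue a real-time correlator to large imaginary time, where it projects onto the vacuum. The qualitative idea is familiar from [21]. Here (S7) controls the loss in the continuation.

*Positive vectors.* For $\xi\in\mathcal P$, the functional $a\mapsto\langle\xi,\Delta^{1/4}a\Omega\rangle$ is positive, so $\|\xi\|_*=\langle\Omega,\xi\rangle$. The form $\langle\xi,aJbJ\Omega\rangle$ on $M_N$ is positive semidefinite. Cauchy–Schwarz gives the known inequality (compare [22])
$$|\langle\xi,a\Omega\rangle|^2\le\langle\xi,aJaJ\Omega\rangle\,\langle\xi,\Omega\rangle. \tag{S8}$$

Let $\eta=xJxJ\Omega\in\mathcal P$ and $q=\langle\Omega,\eta\rangle$. Taking $\xi=\Omega$ and $a=JxJ$ in (S8) gives $q\ge\omega(x)^2$.

For a unit vector $\psi'\in\mathcal H_E$, to be chosen below, write $\psi'=u^*\xi$ with $\xi=u\psi'\in\mathcal P$ and $u\in M_N$ a partial isometry. By (S8) and (4),
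$$p:=\langle\Omega,\xi\rangle\ge\|\xi\|_N^2\ge\|\psi'\|_N^2\ge e^{-C(1+E)}.$$
Thus $pq\ge e^{-C\Lambda}$. Since $\|\xi\|,\|\eta\|\le1$, (S7) gives, with $b=\beta/2$,
$$\|e^{-\sigma H/2}\xi\|\,\|e^{-\sigma H/2}\eta\|\le C_1pq\,\exp\!\big(C_2\Lambda e^{-b\sigma}\big)\qquad(\sigma\ge0). \tag{S9}$$

At $\sigma=b^{-1}\log\Lambda$, the right side is $C_3pq$ for a constant $C_3\ge1$. Put $s_0=b^{-1}\log\Lambda+2\log(2C_3)$. By the gap, the non-vacuum part of $\langle\eta,e^{-s_0H}\xi\rangle$ is at most $pq/2$ in modulus. Therefore
$$|\langle\eta,e^{-s_0H}\xi\rangle|\ge pq/2. \tag{S10}$$

The number $s_0$ does not depend on $\psi'$. We may therefore choose $\psi'$ proportional to $e^{s_0H}\psi$. Define
$$f(s)=\langle\eta,\,e^{-sH}u\,e^{s(H-E)}\psi\rangle .$$
This function is analytic and bounded by $1$ for $\mathrm{Re}\,s>0$, and continuous up to the boundary. For $|t|<\pi/4$, the operator $e^{-itH}ue^{itH}$ commutes with $x$. Hence $|f(it)|\le\|x\psi\|$ on this segment.

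*General vectors.* By (S10), $|f(s_0)|\ge e^{-s_0E}pq/2$. The segment has harmonic measure at least $c/s_0$ as seen from $s_0$. Therefore
$$-\log\|x\psi\|\le Cs_0(s_0E+\Lambda)\le C\Lambda\log^2\Lambda .$$

*Eigenvectors.* We may assume from the start that $E$ is the eigenvalue. Then $\psi'=\psi$ and $f(s)=\langle\eta,e^{-sH}\xi\rangle$. So (S9) bounds $|f(s)|$ on the whole line $\mathrm{Re}\,s=\sigma$.

The map $w=e^{-bs/2}$ takes the half-strip $\mathrm{Re}\,s>0$, $|\mathrm{Im}\,s|<\pi/b$ onto the right half of the unit disc. On the boundary of this half-disc, the harmonic function $v=\mathrm{Re}(2w-w^2)$ satisfies $v\ge|w|^2=e^{-b\sigma}$. Indeed, $v=|w|^2$ on the diameter, and $v=1+2\cos\varphi\,(1-\cos\varphi)$ at $w=e^{i\varphi}$.

The subharmonic function
$$\log\frac{|f|}{C_1pq}-C_2\Lambda v$$
is therefore bounded above, and is nonpositive on the boundary away from $w=0$. On a fixed arc around $w=1$ it is at most $-R$, where $R=\log(C_1pq/\|x\psi\|)$. If $R\le0$ there is nothing to prove.

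By Hopf's lemma, the arc has harmonic measure at least $cw$ as seen from a real point $w\in(0,1)$. Evaluate at $w_0=e^{-bs_0/2}=c'\Lambda^{-1/2}$, and use (S10):
$$-\log(2C_1)-2C_2\Lambda w_0\le-cRw_0 .$$
Thus $R\le C\Lambda+C\sqrt\Lambda$. Since $pq\ge e^{-C\Lambda}$, this gives $\|x\psi\|\ge e^{-C\Lambda}$. ∎

## V. Small caps

**Lemma C.** *There is $s_*>0$, depending only on $d$, such that each unit vector $\psi\in\mathcal H_E$ has a vector $\Xi_\psi$ with*
$$\omega_\psi(\alpha_{s_*+s}(a))=\langle e^{-sH}\Xi_\psi,\Delta^{1/4}a\Omega\rangle\quad(a\in M_N,\ s\ge0),\qquad\|\Xi_\psi\|\le Ce^E. \tag{S11}$$

*Proof.* By Theorem 1, for $j\ge0$ there are $b_j\in M_{N'}$ with $\|b_j\Omega-\psi\|\le2^{-j}$ and $\|b_j\|\le(Ce^E2^j)^\kappa$, where $\kappa\ge1$. Put $\zeta_j=\Delta^{-1/4}b_j^*b_j\Omega$ and $\zeta_{-1}=0$. Then $\langle\zeta_j,\Delta^{1/4}a\Omega\rangle=\omega_{b_j\Omega}(a)$ for $a\in M_N$. Hence
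$$\|\zeta_j-\zeta_{j-1}\|_*\le C2^{-j},\qquad\|\zeta_j-\zeta_{j-1}\|\le2(Ce^E2^j)^{2\kappa}.$$
Choose $s_*$ so that $2e^{-\beta s_*}=1/(8\kappa)$. By (S7),
$$\|e^{-s_*H}(\zeta_j-\zeta_{j-1})\|\le Ce^{E/4}2^{-j/2}.$$
So $e^{-s_*H}\zeta_j$ converges. By (2), its limit satisfies (S11). ∎

*Completion of Theorem 3.* By rotation invariance, it suffices to treat caps about the north pole. Put $\Xi=\Xi_\psi-\Xi_\phi$ and $\nu(s)=\|e^{-sH}\Xi\|$. By (S11),
$$T(s):=T_{N_{s_*+s}}(\psi,\phi)=\|e^{-sH}\Xi\|_*\le\nu(s).$$
We have $\nu(0)\le e^{CE}$. Applying (7) to the single cap $N_{s_*+1}$ gives $\nu(1)\ge e^{-C\hat E}$. By the spectral theorem, $\nu$ is log-convex, so
$$\nu(s+1)\ge\nu(1)^{s+1}\nu(0)^{-s}\ge e^{-C\hat E(s+1)}.$$
On the other hand, (S6) gives $\nu(s+1)\le C\,T(s)^\gamma\nu(0)^{1-\gamma}$. Hence $T(s)\ge e^{-C\hat E(s+1)}$ for all $s\ge0$, with $C$ depending only on $d$.

Since $\log\cot(\theta/2)\le\log(4/\theta)$ and $\log(4/\theta)>\log(4/\pi)>0$, this proves (5) for caps inside $N_{s_*}$. Larger caps follow by monotonicity. ∎

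*Proof of Theorem 4.* Take $A=N_s$ with $s\ge4s_*$, and assume that the trace in (10) is finite. Put $\Theta_\psi=e^{-(s/2-s_*)H}\Xi_\psi$. Since $\Xi_\psi$ represents a state, $\|\Xi_\psi\|_*=1$. By (S7),
$$\|\Theta_\psi\|\le K:=Ce^{CE\theta^c}.$$

Let $\chi_k$ be an orthonormal eigenbasis of $H$, with energies $E_k$. Approximating $\chi_k$ by vectors $\Delta^{1/4}a\Omega$ shows that $\langle\Theta_\psi,\chi_k\rangle$ is a limit of quadratic forms in $\psi\in V$. It therefore equals $\langle\psi,O_k\psi\rangle$ for an operator $O_k$ on $V$, and $\|O_k\|\le2K$. Its Haar variance is at most
$$\frac{\mathrm{Tr}\,O_k^*O_k}{e^S(e^S+1)}\le4K^2e^{-S}.$$
By (S11), the left side of (10) is at most
$$\mathbb E\,\|e^{-sH/2}(\Theta_\psi-\mathbb E\Theta_\psi)\|^2\le4K^2e^{-S}\sum_ke^{-sE_k}.\qquad∎$$

*The two examples.* Setting $a=1$ in (S11) shows that $\Xi_\psi-\Omega$ is orthogonal to $\Omega$. The gap then gives $T_A(\psi,\Omega)\le Ce^E\theta^{1/2}$, with $C$ depending only on $d$. Let $\chi\perp\Omega$ be a unit eigenvector of energy $h$. Polarizing on the span of $\Omega$ and $\chi$ yields
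$$\|\chi\|_A\le Ce^h\theta^{1/2}. \tag{S12}$$
Norms of normal functionals are multiplicative under tensor products, so this gives the optimality example in the main text.

Finally, take $m$ copies of the theory, and mix uniformly the $m$ states in which one copy is in $\chi$ and the others are in the vacuum. This mixture has energy $h$ and is orthogonal to the vacuum. Its vector in (S11) differs from $\Omega^{\otimes m}$ by the average of $m$ mutually orthogonal vectors, each of norm $\|\Xi_\chi-\Omega\|$. Its trace distance from the vacuum on $N_{s_*}$ is therefore at most $Ce^h/\sqrt m$.
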